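# Recursive identification of errors-in-variables Wiener systems with Gaussian input of unknown variance and unknown noise laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mu and Chen (2013) gave a strongly consistent recursive estimate of the nonlinearity of an errors-in-variables Wiener system, assuming a white Gaussian input of known variance and Gaussian ARMA input noise. This paper shows that the known variance and the noise model can both be dispensed with. The input and the two noises are mutually independent, and the output noise is centered, stationary and exponentially mixing, with a moment of order above two. The input noise only needs tight empirical distributions. Suppose the input is white Gaussian, the linear part is not all-pass, and the nonlinearity is square integrable and not affine. Then the linear part, the input variance and the nonlinearity are all estimated with strong consistency. At a point of smoothness $s$, the error for the nonlinearity after $k$ observations is $O((\log\log k/\log k)^{s/2})$. For a class of input noises containing Gaussian ARMA processes it is $O((\log k)^{-s/2})$, and a matching minimax lower bound is proved near quadratic nonlinearities for one admissible pair of noise laws. Under a mild regularity condition on a nonaffine nonlinearity, strong consistency extends to Gaussian ARMA inputs of unknown spectrum and to all-pass systems.

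**Keywords:** Wiener systems; Errors-in-variables; Recursive estimation; Unknown noise distribution; Strong consistency; Minimax rate

## 1. Introduction

A Wiener system passes its input through a linear filter and then through a memoryless function. It is a common model for processes whose dynamics are linear but whose response is distorted, such as pH neutralization (Kalafatis, Arifin, Wang, & Cluett, 1995) and various biological systems (Hunter & Korenberg, 1986).

The function may be described by finitely many parameters (Hagenblad, Ljung, & Wills, 2008) or left unspecified (Greblicki & Pawlak, 2008). We take the second approach, in the errors-in-variables (EIV) setting where both input and output are measured with noise. For linear EIV systems with Gaussian signals, identification is in general impossible without prior knowledge of the input or noise spectra (Agüero & Goodwin, 2008; Söderström, 2007).

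The work closest to ours is Mu and Chen (2013). They assume a white Gaussian input and ARMA noises, and they require the first or second Hermite coefficient of the nonlinearity to be nonzero. Under these conditions they estimate the linear part at rate $o(k^{-\nu})$ for every $\nu<1/2$. Their main theorem gives strong consistency, without a rate, for the nonlinearity. It needs two more assumptions: the input variance is known (their H5), and the input noise is Gaussian (their H6). Their method is developed further in Mu and Chen (2014) and Chen and Zhao (2014). Song and Huang (2020) estimate the parameters of EIV systems with general nonlinear output observations, for white Gaussian input of unknown variance and ARMA noises.

In static regression it is known that nonlinearity can replace knowledge of the noise. Schennach and Hu (2013) prove identifiability, outside a parametric family, for smooth regression functions with finitely many oscillations and nonvanishing characteristic functions. Gassiat, Le Corff, and Lehéricy (2022) allow arbitrary noise laws and obtain rates for density estimation. They require signal tails lighter than Gaussian, which excludes the present problem.

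We consider the system

$$C(z)v_k=D(z)u_k^0,\qquad u_k=u_k^0+\eta_k,\qquad y_k=f(v_k)+\varepsilon_k,\tag{1}$$

$$C(z)=1+c_1z+\dots+c_pz^p,\qquad D(z)=z+d_2z^2+\dots+d_qz^q .$$

Here $z$ is the backward shift, $p$ and $q$ are known, and only $\{u_k,y_k\}$ is observed. Put $c_0=d_1=1$ and $H(z)=D(z)/C(z)=\sum_{i\ge1}h_iz^i$.

Our standing assumptions, A1–A4 below, keep the input Gaussian. They require no moments, stationarity or mixing of $\eta_k$, and no condition on particular Hermite coefficients of $f$. The results are as follows.

1. For white input, the linear part is estimated at rate $o(k^{-\nu})$, $\nu<1/2$, for every nonconstant square integrable $f$ (Theorem 1).
2. If moreover $f$ is not affine and $H$ is not all-pass, the input variance is estimated faster than any negative power of $\log k$ (Theorem 2). The estimate of $f$ converges at every Lebesgue point, with rates that adapt to the local smoothness (Theorem 3). These two restrictions are not needed if the variance is known.
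3. For a class of input noises containing Gaussian ARMA processes, that rate is $(\log k)^{-s/2}$. In the setting of Theorem 4, no estimator has a better worst-case rate, even if it is given $H$, the input variance and both noise laws.
4. For a colored input of unknown spectrum, the estimates of $C$, $D$ and $f$ (at continuity points) remain strongly consistent, provided $f$ is not affine and satisfies condition (3) below (Theorems 1 and 3).

Several tools are borrowed. The use of Gaussian cross-cumulants goes back at least to Brillinger (1977), and passing from impulse responses to coefficients follows Mu and Chen (2013). Polynomial extrapolation of a Fourier transform is used by Meister (2007) and Gassiat et al. (2022). The latter also cancel unknown noise factors by cross-multiplication. Thresholding an estimated characteristic function follows Neumann (1997). The main new step is the estimation of the covariances of the hidden signal, which rests on the fact that $e^{\iota\omega f}$ has modulus one ($\iota^2=-1$).

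Section 2 states the assumptions and the algorithms, and Section 3 bounds the sampling errors. Section 4 treats the linear part and the input variance, and Section 5 the nonlinearity. Sections 6 and 7 contain an example and concluding comments.

## 2. Assumptions and recursive algorithms

### 2.1. Assumptions

**A1.** $\{u_k^0\}$ is a zero mean stationary Gaussian ARMA process with variance $\vartheta^2>0$, and $\{v_k\}$ is the stationary solution of (1).

**A2.** $C$ and $D$ are coprime, $C$ has no zero in $|z|\le1$, and $|c_p|+|d_q|>0$.

**A3.** $\{u_k^0\}$, $\{\eta_k\}$ and $\{\varepsilon_k\}$ are mutually independent. The process $\{\varepsilon_k\}$ is strictly stationary and $\alpha$-mixing at an exponential rate, with $E\varepsilon_k=0$ and a finite moment of some order above two. The input noise satisfies

$$\lim_{x\to\infty}\limsup_{k\to\infty}\frac1k\#\{1\le l\le k:|\eta_l|>x\}=0\quad\text{a.s.}\tag{2}$$

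**A4.** $f$ is Borel, $Ef(v_k)^2<\infty$, and $f$ is not constant.

The words "constant" and "affine" are understood up to Lebesgue null sets. To estimate $f$, the user must know that one of the following cases applies.

**Case I.** The input is white and $\vartheta^2$ is known.

**Case II.** The input is white with unknown variance, $f$ is not affine, and $H$ is not all-pass, that is, $|H|$ is not constant on the unit circle.

**Case III.** Nothing beyond A1 is known about the input, $f$ is not affine, and for some $\beta>0$

$$E\min\{1,|f(v)-f(v')|\}=O((1-\rho)^\beta)\quad\text{as }\rho\uparrow1.\tag{3}$$

Here $v,v'$ are jointly Gaussian, each distributed as $v_k$, with correlation $\rho$.

One more assumption is used only to sharpen a rate. The algorithm does not need to know whether it holds.

**A5.** $\{\eta_k\}$ is strictly stationary and $\alpha$-mixing at an exponential rate, and $|Ee^{\iota t\eta_k}|\ge M^{-1}e^{-Mt^2}$ for some $M$ and all $t$.

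Condition (2) holds for every stationary ergodic process and every bounded deterministic sequence. Condition (3) holds if $f$ is piecewise locally Hölder, with finitely many jumps and Hölder constants of polynomial growth. A5 holds for Gaussian ARMA noise and for i.i.d. Laplace or Cauchy noise.

**Remark 1.** Assumptions H1–H4 of Mu and Chen (2013) give A1–A4 with white input, since a stationary ARMA process whose innovations have a density is exponentially mixing (Mokkadem, 1988). Their H5 gives Case I, and their H6 gives A5.

Initial conditions do not affect the almost sure results. Exponentially decaying transients in the noises change the averages below by exponentially small amounts. If the system starts from rest under white input, the state of a minimal realization is nondegenerate Gaussian after finitely many steps. From then on, the law of $\{u_k^0,v_k\}$ is equivalent to the stationary law.

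**Remark 2.** Affine $f$ must be excluded when $\vartheta^2$ is unknown. Let $f(x)=\alpha x$, $\alpha\neq0$, and let the input and both noises be white Gaussian, with noise variances $\sigma_\eta^2,\sigma_\varepsilon^2>0$. The observations are Gaussian, with spectra and cross-spectrum

$$\vartheta^2+\sigma_\eta^2,\qquad \alpha^2\vartheta^2|H|^2+\sigma_\varepsilon^2,\qquad \alpha\vartheta^2H .$$

Take $\vartheta^2<\tilde\vartheta^2<\vartheta^2+\sigma_\eta^2$. The same three functions arise from input variance $\tilde\vartheta^2$, slope $\alpha\vartheta^2/\tilde\vartheta^2$, input noise variance $\vartheta^2+\sigma_\eta^2-\tilde\vartheta^2$, and Gaussian ARMA output noise with spectrum $\sigma_\varepsilon^2+\alpha^2\vartheta^2(1-\vartheta^2/\tilde\vartheta^2)|H|^2$.

### 2.2. Estimation of $\{c_1,\dots,c_p,d_2,\dots,d_q\}$

The cross-spectrum of $v_k$ and $u_k^0$ is not zero. Let $i^*$ be the first $i$ in the list $1,0,2,-1,3,-2,\dots$ with $Ev_ku^0_{k-i}\ne0$, and set

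$$\kappa=Ev_ku^0_{k-i^*},\qquad w_k=v_k/\kappa,\qquad g(x)=f(\kappa x),$$

$$b_i=Ew_ku^0_{k-i},\qquad r_j=Ew_kw_{k-j},\qquad\lambda=r_0 .$$

Then $b_{i^*}=1$, and $b_i,r_i\to0$ as $|i|\to\infty$. Since $w_k$ has a spectral density, $\sup_{j\ge1}|r_j|<\lambda$. For white input,

$$i^*=1,\qquad\kappa=\vartheta^2,\qquad b_i=h_i,\qquad r_j=\Gamma_j/\vartheta^2,\quad\text{where }\Gamma_j=\sum_ih_ih_{i+j}.\tag{4}$$

Let $\varphi_a$ be the $\mathcal N(0,a)$ density, and write $P_aG=\varphi_a*G$ and $P_0G=G$. For an entire function $K$ and $r>0$ we use the norm of Bargmann (1961),

$$\|K\|_r^2=\sum_{l\ge0}\frac{r^l}{l!}|K^{(l)}(0)|^2=\frac1{\pi r}\int_{\mathbb C}|K(\xi)|^2e^{-|\xi|^2/r}\,d^2\xi.\tag{5}$$

For real $r,x,x'$ we also put

$$B_r[K](x,x')=\sum_{l\ge0}\frac{r^l}{l!}K^{(l)}(x)\overline{K^{(l)}(x')}.$$

If $E|G(w_k)|^2<\infty$, then $P_\lambda G$ is entire. Parseval's identity for Hermite polynomials and the Cauchy–Schwarz inequality give

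$$\|P_\lambda G\|_\lambda^2=E|G(w_k)|^2,\qquad|P_\lambda G(\xi)|\le\|P_\lambda G\|_\lambda\, e^{|\xi|^2/(2\lambda)}.\tag{6}$$

For bounded $G$ and $|r|\le\lambda$, Mehler's formula reads

$$B_r[P_\lambda G](x,x')=E\,G(x+Z)\overline{G(x'+Z')},\tag{7}$$

where $(Z,Z')$ is centered Gaussian with variances $\lambda$ and covariance $r$.

Let $X_k$ be one of $y_k$, $e^{\iota\omega y_k}$ and $e^{\iota\omega(y_k-y_{k-j})}$, with $0<\omega\le1$ and $j\ge0$. Define

$$R_{X;i,i'}(\xi,\xi')=\frac{E\,X_k\exp(\xi u^0_{k-i}+\xi'u^0_{k-i'})}{E\exp(\xi u^0_{k-i}+\xi'u^0_{k-i'})}.$$

Subscripts are dropped when they are clear, and $R^{(l,l')}$ denotes a partial derivative at the origin. Put

$$A=P_\lambda g,\qquad F_\omega=e^{\iota\omega g},\qquad K_\omega=(Ee^{\iota\omega\varepsilon_0})P_\lambda F_\omega,$$

$$S(\xi,\xi')=(b_i\xi+b_{i'}\xi',\ b_{i-j}\xi+b_{i'-j}\xi').$$

**Lemma 1.** *Assume A1–A4. The functions $R$ are entire, and they are bounded on bounded sets uniformly in $i,i',j,\omega$. For the three choices of $X_k$, respectively,*

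$$R(\xi,\xi')=A(b_i\xi+b_{i'}\xi'),\tag{8}$$

$$R(\xi,\xi')=K_\omega(b_i\xi+b_{i'}\xi'),\tag{9}$$

$$R(\xi,\xi')=(Ee^{\iota\omega(\varepsilon_j-\varepsilon_0)})\,B_{r_j}[P_\lambda F_\omega](S(\xi,\xi')),\quad\xi,\xi'\text{ real}.\tag{10}$$

**Proof.** The numerator is entire and the denominator is the exponential of a quadratic. By the Cauchy–Schwarz inequality, $|R|\le(E|X_k|^2)^{1/2}\exp(2\vartheta^2(|\xi|+|\xi'|)^2)$.

For real arguments, $R$ is the mean of $X_k$ under an exponentially tilted law. Tilting preserves the Gaussian covariances, the law of $\{\varepsilon_k\}$ and its independence from the input. It moves the mean of $(w_k,w_{k-j})$ to $S(\xi,\xi')$. Together with (7), this gives the three formulas. Formulas (8) and (9) extend to complex arguments by analyticity. □

**The recursion.** Block $m$ consists of the times $n<k\le2n$, where $n=2^m$. Set

$$J=\lceil\log m\rceil,\qquad N=\Big\lceil\frac m{20\log_2m}\Big\rceil,\qquad\delta=e^{-m/(\log m)^2},\qquad\Omega=\{1,\tfrac12,\dots,\tfrac1J\},$$

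$$\mathcal C=\Big\{\frac1m\cos\frac{(2l+1)\pi}{2m+2}:0\le l\le m\Big\},\qquad\mathcal G=\frac1m\mathbb Z\cap[-m,m].$$

The block average $\langle Y\rangle$ of a sequence $Y_k$ is the final value $\mu_{2n}$ of the recursion

$$\mu_k=\mu_{k-1}-\frac1{k-n}(\mu_{k-1}-Y_k),\qquad\mu_n=0.\tag{11}$$

Let $U_k=\exp\iota(tu_{k-i}+t'u_{k-i'})$. We run (11) for $U_k$ and $X_kU_k$, for all

$$\omega\in\Omega,\qquad0\le j\le J,\qquad|i|,|i'|\le2J,\qquad(t,t')\in\mathcal C^2\cup(\mathcal G\times\{0\}).$$

This takes $O(m^2J^4)=O((\log k)^2(\log\log k)^4)$ running averages and a buffer of $O(J)$ samples. Estimates are computed from these averages once a block is complete, and are held until the next block is complete. The estimates in force at time $k$ thus come from a block with $n\asymp k$. Quantities left undefined by the formulas below are set to one; the proofs show that this happens only finitely often.

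Form the ratios

$$Q_{X;i,i'}(t,t')=\langle XU\rangle/\langle U\rangle .$$

Let $\Pi$ be the polynomial of degree at most $m$ in each variable with $\Pi(\iota t,\iota t')=Q(t,t')$ on $\mathcal C^2$. The estimate $\hat R$ consists of the terms of $\Pi$ of total degree at most $N$.

Let $\hat\imath$ be the first $i$ in the list above such that $|i|\le 2J$ and $\max_{1\le l\le J}|\hat R^{(l,0)}_{y;i,i}|>n^{-1/4}$. Let $\hat l$ attain this maximum. Define

$$\hat b_i=\operatorname{Re}\frac{\hat R_{y;\hat\imath,i}^{(\hat l-1,1)}}{\hat R_{y;\hat\imath,\hat\imath}^{(\hat l,0)}},\qquad\hat A(\xi)=\hat R_{y;\hat\imath,\hat\imath}(\xi,0),\qquad\hat K_\omega(\xi)=\hat R_{e^{\iota\omega y};\hat\imath,\hat\imath}(\xi,0).\tag{12}$$

**Coefficients for white input.** With $\hat d_l=0$ for $l>q$, solve

$$\hat b_l+\sum_{i=1}^{\min(p,l-1)}\hat c_i\hat b_{l-i}=\hat d_l,\qquad l=1,\dots,p+q.\tag{13}$$

**Covariances of the hidden signal.** With $R$ as in (10), put

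$$\Psi(r;\xi,\xi')=R(\xi,\xi')B_r[K_\omega](0,0)-R(0,0)B_r[K_\omega](S(\xi,\xi')).\tag{14}$$

Let $\Delta_j(r)$ be the maximum of $|\Psi|$ over $\omega\in\Omega$, $|i|,|i'|\le J$ and $(\xi,\xi')\in[-1,1]^2$. By (10), $\Delta_j(r_j)=0$. Define $\hat\Delta_j$ in the same way from $\hat R$, $\hat K_\omega$ and $\hat b_i$.

For $1\le j\le J$, let $\hat r_j$ be the real number of least modulus with $\hat\Delta_j(\hat r_j)\le\delta$, taken positive in case of a tie. Let $\hat r_0$ be the least $r\ge0$ with $\hat\Delta_0(r)\le1/\log m$.

**Coefficients in Case III.** With $\hat c_0=1$, minimize over $\hat c_1,\dots,\hat c_p,\hat e_1,\dots,\hat e_q$ the sum

$$\sum_{|l|\le J-p-q}2^{-|l|}\Big(\sum_{i=0}^p\hat c_i\hat r_{|l-i|}-\sum_{i=1}^q\hat e_i\hat b_{i-l}\Big)^2,\tag{15}$$

and put $\hat d_i=\hat e_i/\hat e_1$.

### 2.3. Estimation of $f(\cdot)$

We first estimate $\kappa$ and $\lambda$. For white input, compute $\hat\Gamma_j$ from the solution of (13) as in (4). In Case I put $\hat\vartheta^2=\vartheta^2$. In Case II let $\hat\jmath$ maximize $|\hat\Gamma_j|$ over $1\le j\le J$, and put

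$$\hat\vartheta^2=\hat\Gamma_{\hat\jmath}/\hat r_{\hat\jmath}.\tag{16}$$

In both cases set $\hat\kappa=\hat\vartheta^2$ and $\hat\lambda=\hat\Gamma_0/\hat\vartheta^2$. In Case III set $\hat\kappa=1/\hat e_1$ and $\hat\lambda=\hat r_0$.

Let $T_1=\frac12(\hat\lambda N)^{1/2}$. Let $T_2$ be the largest element of $\mathcal G$ such that $|\langle e^{\iota tu_{k-\hat\imath}}\rangle|\ge n^{-1/4}$ for all $t\in\mathcal G$ with $|t|\le T_2$. Put $T=\max(T_1,T_2)$ and

$$\tilde A(t)=\begin{cases}\hat A(\iota t),&|t|\le T_1,\\ Q_{y;\hat\imath,\hat\imath}(t,0),&T_1<|t|\le T.\end{cases}$$

Fix a real, even, smooth function $\chi$ that equals one near zero and vanishes outside $[-1,1]$. The estimate of $f$ is a regularized form of the classical inversion formula for the Gauss transform:

$$\hat f(x)=\operatorname{Re}\frac1{m(2\pi\hat\lambda)^{1/2}}\sum_{t\in\mathcal G}\chi(t/T)\exp\Big(\frac{(x/\hat\kappa-\iota t)^2}{2\hat\lambda}\Big)\tilde A(t).\tag{17}$$

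## 3. Auxiliary results on the recursive averages

Below, $M$ and $\gamma$ denote positive nonrandom constants that may change from line to line. Let $\mathcal E_m$ be the event that, for all indices used in block $m$,

$$|\langle XU\rangle-R(\iota t,\iota t')\langle U\rangle|\le m^3n^{-1/2}(1+|R(\iota t,\iota t')|),\tag{18}$$

$$|\langle U\rangle|\ge\tfrac12\quad\text{whenever }(t,t')\in\mathcal C^2.\tag{19}$$

**Lemma 2.** *Assume A1–A4. Almost surely, $\mathcal E_m$ occurs for all large $m$. Moreover $P(\mathcal E_m)\to1$ uniformly over any set of $f$ on which $Ef(v_k)^2$ is bounded.*

**Proof.** Write $U_k=U_k^0U_k^\eta$, where the two factors are formed from $u^0$ and from $\eta$. Put $R=R(\iota t,\iota t')$ and $Y_k=(X_k-R)U_k^0$. This sequence is stationary and independent of $\{\eta_k\}$, and it has mean zero by the definition of $R$. The left side of (18) equals $|\langle YU^\eta\rangle|$. Since $|U_k^\eta|=1$, conditioning on $\{\eta_k\}$ gives

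$$E|\langle YU^\eta\rangle|^2\le\frac1n\sum_{l\in\mathbb Z}|\operatorname{Cov}(Y_0,Y_l)|.$$

The sequence $Y_k$ is a sum of two terms of the form $G_kV_k$. Here $G_k$ is a function of $(u^0_l,v_l)_{|l-k|\le2J}$ with $L^2$ norm at most $M(1+|R|)$. The factor $V_k$ is either $\varepsilon_k$ or a function of $(\varepsilon_k,\varepsilon_{k-j})$ of modulus one. By Minkowski's inequality we may center these terms and apply the preceding bound to each separately. By independence,

$$\operatorname{Cov}(G_0V_0,G_lV_l)=\operatorname{Cov}(G_0,G_l)\,EV_0\overline{V_l}+|EG_0|^2\operatorname{Cov}(V_0,V_l).$$

The pair $(u_k^0,v_k)$ is a linear function of a stable Gaussian first order vector autoregression with nonsingular covariance. For jointly Gaussian vectors, the maximal correlation over square integrable functions equals that over linear functions (Kolmogorov & Rozanov, 1960). With the Markov property, this shows that $\operatorname{Cov}(G_0,G_l)$ decays exponentially in $|l|-4J$. The same holds for $\operatorname{Cov}(V_0,V_l)$ by Davydov's covariance inequality for mixing sequences (Doukhan, 1994). Therefore

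$$E|\langle YU^\eta\rangle|^2\le MJ(1+|R|)^2/n.$$

By Chebyshev's inequality and a union bound over $O(m^2J^4)$ averages, (18) fails with probability $O(J^5m^{-4})$. This is summable, and the constant depends on $f$ only through a bound on $Ef(v_k)^2$.

For $|t|,|t'|\le1/m$, any $x>0$ and large $m$,

$$|\langle U\rangle-1|\le\frac{2x}m+\frac4n\#\{1\le l\le3n:|u_l|>x\}.$$

By (2) and the ergodic theorem for $u^0_k$, the right side is almost surely below $1/2$ for a suitable $x$ and all large $m$. This proves (19), which does not involve $f$. □

From now on, bounds on the estimates are asserted on $\mathcal E_m$, for all $m$ beyond a nonrandom index. By Lemma 2 they hold almost surely for all large $m$.

**Lemma 3.** *Assume A1–A4. Uniformly over the indices of block $m$,*

$$|\hat R^{(l,l')}-R^{(l,l')}|\le Mm^{4+3(l+l')}n^{-1/2},\qquad l+l'\le N.\tag{20}$$

*The right side is $O(n^{-1/3})$. For $l+l'\le J$ it is $O(n^{-\nu})$ for every $\nu<1/2$. Furthermore, $|\hat R-R|=O(2^{-N})$ on $[-1,1]^2$.*

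**Proof.** By Lemma 1 and Cauchy's estimate, the Taylor coefficients of $R$ are at most $M4^{-l-l'}$ in modulus. Its Taylor polynomial $R_m$ of total degree $m$ is therefore within $O(m^{-m})$ of $R$ when $|\xi|,|\xi'|\le1/m$.

By (18) and (19), $\Pi-R_m$ is $O(m^3n^{-1/2})$ at the interpolation nodes. Chebyshev interpolation has Lebesgue constant $O(\log m)$ in each variable. Hence

$$|(\Pi-R_m)(\iota t,\iota t')|\le Mm^4n^{-1/2},\qquad|t|,|t'|\le1/m.$$

By Markov's polynomial inequality, differentiating a polynomial of degree at most $m$ multiplies its supremum on $[-1/m,1/m]$ by at most $m^3$. This proves (20).

The next two assertions follow from $m^{3N}\le m^3n^{3/20}$ and $m^{3J}=n^{o(1)}$. Finally, on $[-1,1]^2$ the coefficient errors contribute $O(n^{-1/3})$, and the Taylor remainder is at most $M\sum_{l>N}(l+1)4^{-l}$. Both are $O(2^{-N})$. □

## 4. Consistency of estimates for the linear part and the input variance

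**Lemma 4.** *Assume A1–A4. Then $\hat\imath=i^*$, and $\max_{|i|\le2J}|\hat b_i-b_i|=O(n^{-\nu})$ for every $\nu<1/2$.*

**Proof.** By (8), $R^{(l,l')}_{y;i,i'}=A^{(l+l')}(0)b_i^lb_{i'}^{l'}$. If $i$ precedes $i^*$ in the list, then $b_i=0$, so the tested maximum is $O(n^{-1/3})$ and lies below the threshold.

Since $g$ is not constant, (6) gives an $l_0\ge1$ with $A^{(l_0)}(0)\neq0$. The maximum for $i^*$ is then at least $|A^{(l_0)}(0)|/2$. So $\hat\imath=i^*$, and the denominator in (12) is bounded away from zero. By Lemma 3, the numerator differs from $b_i$ times the denominator by $O(n^{-\nu})$. □

Call a function a *pure tone* if it is almost everywhere a constant multiple of $e^{\iota tx}$ for some real $t$.

**Lemma 5.** *If $g$ is not affine, then $F_{1/l}$ is a pure tone for only finitely many positive integers $l$.*

**Proof.** If $F_{1/l}$ is a pure tone, there is an $\alpha_l$ such that $g(x)-\alpha_lx$ lies almost everywhere in one coset of $2\pi l\mathbb Z$. For two such integers $l,l'$, the function $(\alpha_l-\alpha_{l'})x$ takes countably many values off a null set. So all these slopes equal one number $\alpha$.

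If there were infinitely many such $l$, then for almost every $(x,x')$ the number $g(x)-g(x')-\alpha(x-x')$ would belong to $2\pi l\mathbb Z$ for arbitrarily large $l$. It would be zero, and $g$ would be affine. □

The next lemma shows that the contrast (14) determines the hidden covariances.

**Lemma 6.** *Assume A1–A4, and let $f$ be nonaffine.*

*(i) For each $j\ge1$ there is $\gamma_j>0$ such that, for all large $m$,*

$$\Delta_j(r)\ge\gamma_j|r-r_j|\quad\text{whenever }|r|\le|r_j|.$$

*This holds uniformly over a sufficiently small neighborhood of $f$ in the norm $(Ef(v_k)^2)^{1/2}$.*

*(ii) For all large $m$, $\Delta_0$ is bounded below on $[0,\lambda)$ by a positive continuous function that does not depend on $m$.*

**Proof.** (i) The sequences $(b_i)_i$ and $(b_{i-j})_i$ are linearly independent, because a nonzero sequence proportional to its own shift cannot tend to zero in both directions. Fix $i,i'$ for which $S$ is invertible.

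Write $F=F_\omega$ and $\Phi_r=B_r[P_\lambda F]$. As $\omega\to0$, the numbers $Ee^{\iota\omega\varepsilon_0}$, $Ee^{\iota\omega(\varepsilon_j-\varepsilon_0)}$ and $\Phi_{r_j}(0,0)$ tend to one. By Lemma 5 we can fix $\omega=1/l$ for which all three are nonzero and $F$ is not a pure tone. These indices enter the maximum defining $\Delta_j$ for all large $m$.

Let $\tilde\Phi_r=(\Phi_r-\Phi_{r_j})/(r-r_j)$, interpreted as a derivative at $r=r_j$. Up to a nonzero constant factor, $\Psi/(r-r_j)$ equals

$$\Phi_{r_j}(S(\xi,\xi'))\,\tilde\Phi_r(0,0)-\Phi_{r_j}(0,0)\,\tilde\Phi_r(S(\xi,\xi')).\tag{21}$$

Suppose that (21) vanishes on $[-1,1]^2$ for some $|r|\le|r_j|$. Then $\tilde\Phi_r=\alpha\Phi_{r_j}$ on an open set, for a constant $\alpha$. By (7), $\Phi_r$ is the convolution of $F\otimes\overline F$ with a nondegenerate Gaussian density. Both sides are therefore real analytic, and the identity holds on $\mathbb R^2$.

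Take Fourier transforms in the sense of tempered distributions. The transform of $\Phi_r$ is that of $F\otimes\overline F$ multiplied by $\exp(-\lambda(t^2+t'^2)/2-rtt')$. If $\Sigma$ is the support of the transform of $F$, then the transform of $F\otimes\overline F$ has support $\Sigma\times(-\Sigma)$. A smooth function that annihilates a distribution vanishes on its support. Hence

$$\frac{e^{-(r-r_j)tt'}-1}{r-r_j}=\alpha\qquad\text{on }\Sigma\times(-\Sigma),$$

where the left side means $-tt'$ if $r=r_j$.

The left side is strictly monotone in $tt'$, so $tt'$ is constant on $\Sigma\times\Sigma$. For $t,t'\in\Sigma$ this gives $t^2=tt'=t'^2$, and so $t=t'$. Thus $\Sigma$ is a single point and $F$ is a polynomial times $e^{\iota tx}$. Being bounded, $F$ is a pure tone, which is a contradiction.

The maximum modulus of (21) on $[-1,1]^2$ is therefore positive. It is continuous in $r$, so it is bounded below on $|r|\le|r_j|$. By (7), $|F|=1$ and dominated convergence, (21) also depends continuously on $f$, uniformly in $(r,\xi,\xi')$ on this compact set. This proves (i).

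(ii) Take $i=i'=i^*$ and $\xi'=0$. Fix $\omega=1/l$ such that $Ee^{\iota\omega\varepsilon_0}\ne0$ and $F=F_\omega$ is not a pure tone. For $j=0$ we have $R\equiv1$, so it suffices to show that $\Phi_r(\xi,\xi)$ is not constant on $[-1,1]$ when $0\le r<\lambda$.

Put $a=\lambda-r>0$ and $G=P_aF$. By (7), $\Phi_r(\xi,\xi)=P_r(|G|^2)(\xi)$, which is real analytic. Suppose it is constant. Gaussian smoothing is injective on bounded functions, so $|G|$ is a nonzero constant on $\mathbb R$.

The function $G$ is entire, with $|G(x+\iota y)|\le e^{y^2/(2a)}$. The entire function $G(\xi)\overline{G(\bar\xi)}$ is a nonzero constant, so $G$ has no zeros. By Hadamard's factorization theorem, $G$ is the exponential of a polynomial of degree at most two. Constant modulus on $\mathbb R$ then gives $G(\xi)=G(0)\exp\iota(\alpha\xi^2+t\xi)$ with $\alpha,t$ real. Boundedness on the line $\operatorname{Im}\xi=1$ forces $\alpha=0$. By injectivity of $P_a$, $F$ is a pure tone, which is a contradiction. □

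**Lemma 7.** *Assume A1–A4, and let $f$ be nonaffine. Then $|\hat r_j|\le|r_j|$ for $1\le j\le J$, and $\hat r_j-r_j=O(\delta)$ for each fixed $j\ge1$. If (3) holds, then also $\hat r_0\le\lambda$ and $\hat r_0\to\lambda$.*

**Proof.** We first show that for $0<a\le\lambda/4$, with $M$ independent of $a$ and $m$,

$$\max_{0\le j\le J}\ \sup_{|r|\le\lambda-2a}|\hat\Delta_j(r)-\Delta_j(r)|\le M\exp\Big(\frac Ma-\frac{aN}{2\lambda}\Big).\tag{22}$$

By (6), $\|K_\omega\|_\lambda\le1$. Splitting the series (5) at $l=N$ and using Lemma 3 gives

$$\|\hat K_\omega-K_\omega\|_{\lambda-a}\le Mn^{-1/3}+(1-a/\lambda)^{N/2}\le Me^{-aN/(2\lambda)}.\tag{23}$$

For complex $\xi$ and $x$ we have $|\xi|^2/(\lambda-a)\le|\xi-x|^2/(\lambda-2a)+|x|^2/a$. The integral in (5) therefore gives, for every entire $K$,

$$\|K(x+\cdot)\|^2_{\lambda-2a}\le\tfrac32e^{|x|^2/a}\|K\|^2_{\lambda-a}.\tag{24}$$

By Cauchy's estimate in $x$, the map $x\mapsto K(x+\cdot)$ is Lipschitz for $\|\cdot\|_{\lambda-2a}$ on any fixed bounded set, with constant $Me^{M/a}\|K\|_{\lambda-a}$.

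For $|r|\le\lambda-2a$, $B_r[K](x,x')$ is a sesquilinear form in $K(x+\cdot)$ and $K(x'+\cdot)$, of norm at most one for $\|\cdot\|_{\lambda-2a}$. The points $S(\xi,\xi')$ stay in a fixed bounded set, and they are estimated within $O(n^{-1/3})$ by Lemma 4. So (23) and (24) show that each factor $B_r$ in (14) is at most $Me^{M/a}$ in modulus and is estimated within the right side of (22). The factors $R$ are bounded and are estimated within $O(2^{-N})$, and $2^{-N}\le e^{-aN/(2\lambda)}$. This proves (22).

For $j\ge1$, fix $a$ with $\sup_{j\ge1}|r_j|\le\lambda-2a$. The bound (22) is then $O(e^{-\gamma N})=o(\delta)$. Since $\Delta_j(r_j)=0$, the value $r_j$ passes the test defining $\hat r_j$, and so $|\hat r_j|\le|r_j|$. Now (22) applies at $\hat r_j$ and gives $\Delta_j(\hat r_j)\le2\delta$. Lemma 6(i) yields $|\hat r_j-r_j|\le2\delta/\gamma_j$.

For $j=0$, take $a=N^{-1/3}$ and $r=\lambda-2a$. The bound (22) is now $o(1/\log m)$. By (7) and $|F_\omega|=1$,

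$$1-B_r[P_\lambda F_\omega](x,x)=\tfrac12E|F_\omega(x+Z)-F_\omega(x+Z')|^2 .$$

The likelihood ratio of $(x+Z,x+Z')$ with respect to $(Z,Z')$ has second moment $\exp(2x^2/(\lambda+r))$. Also,

$$|F_\omega(Z)-F_\omega(Z')|^4\le16\min\{1,|g(Z)-g(Z')|\}.$$

The Cauchy–Schwarz inequality and (3) give $\Delta_0(\lambda-2a)=O(a^{\beta/2})=o(1/\log m)$. Thus $\lambda-2a$ passes the test defining $\hat r_0$. It follows that $\hat r_0\le\lambda-2a$ and $\Delta_0(\hat r_0)\le2/\log m$. By Lemma 6(ii), $\hat r_0$ has no limit point below $\lambda$. □

**Theorem 1.** *Assume A1–A4.*

*(i) If the input is white, the estimates (13) in force at time $k$ satisfy, for every $\nu<1/2$,*

$$\hat c_i-c_i=o(k^{-\nu}),\qquad\hat d_i-d_i=o(k^{-\nu})\quad\text{a.s.}$$

*(ii) In Case III, the estimates obtained from (15) satisfy $\hat c_i\to c_i$, $\hat d_i\to d_i$ and $\hat\kappa\to\kappa$ a.s.*

**Proof.** Both parts use the following fact. Let $\tilde C,\tilde D$ be polynomials without constant terms, of degrees at most $p$ and $q$. Then

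$$\tilde CD=\tilde DC\quad\Longrightarrow\quad\tilde C=\tilde D=0.\tag{25}$$

Indeed, coprimeness gives $(\tilde C,\tilde D)=V\cdot(C,D)$ for a polynomial $V$. Since $|c_p|+|d_q|>0$, $V$ is constant, and $\tilde C(0)=0$ gives $V=0$.

(i) By $CH=D$, the true coefficients solve (13) with $h_i$ in place of $\hat b_i$. A solution of the corresponding homogeneous system satisfies $\tilde CH-\tilde D=O(z^{p+q+1})$. Then $\tilde CD-\tilde DC$ vanishes, because its degree is at most $p+q$. By (25) the square system is nonsingular, and Lemma 4 gives the rate.

(ii) Correlating $C(z)w_k=\kappa^{-1}D(z)u_k^0$ with $w_{k-l}$ gives

$$\sum_{i=0}^pc_ir_{|l-i|}=\sum_{i=1}^q\frac{d_i}\kappa b_{i-l},\qquad l\in\mathbb Z.$$

A solution of the homogeneous system gives polynomials as in (25) such that $\tilde C(z)w_k-\kappa^{-1}\tilde D(z)u^0_k$ is uncorrelated with every $w_l$. So the product of $(\tilde CH-\tilde D)\overline H$ and the input spectral density vanishes on the unit circle. Both $H$ and this density have finitely many zeros there. Hence $\tilde CD=\tilde DC$, and (25) applies.

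The normal matrix of (15), formed with the true values and all $l\in\mathbb Z$, is therefore positive definite. By Lemmas 4 and 7, the estimates $\hat b_i$ and $\hat r_j$ are uniformly bounded and converge for each fixed index. Because of the weights $2^{-|l|}$, the normal equations converge, and so does their solution. Finally, $d_1=1$ gives $\hat e_1\to1/\kappa$. □

**Theorem 2.** *Assume A1–A4. In Case II, the estimate (16) in force at time $k$ satisfies*

$$\hat\vartheta^2-\vartheta^2=O(\delta)=O\Big(\exp\Big(-\frac{\log k}{(\log\log k)^2}\Big)\Big)\quad\text{a.s.}$$

*In Cases I and II, $|\hat\kappa-\kappa|+|\hat\lambda-\lambda|=O(\delta)$ a.s.*

**Proof.** The $\Gamma_j$ are the Fourier coefficients of $|H|^2$. By Theorem 1(i) and the stability of $C$, $\sup_j|\hat\Gamma_j-\Gamma_j|=O(n^{-1/3})=o(\delta)$.

In Case II the numbers $\Gamma_j$, $j\ge1$, are not all zero, and they tend to zero. So $\hat\jmath$ eventually lies in the finite set where $|\Gamma_j|$ is maximal. On that set $r_j=\Gamma_j/\vartheta^2\ne0$, and Lemma 7 gives the first assertion. The second follows from (4). □

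## 5. Strong consistency and rates of estimates for $f(\cdot)$

Let

$$W(x)=\frac1{2\pi}\int\chi(t)e^{\iota tx}dt,\qquad W_\sigma(x)=\sigma^{-1}W(x/\sigma).$$

Then $W$ is a real even Schwartz function with integral one, and its moments of positive order vanish. We show that (17) is essentially an ordinary kernel smoother with kernel $W$.

**Lemma 8.** *Assume A1–A4 and fix $x$. Put $(\lambda',x')=(\lambda,x/\kappa)$ in Cases I and II, and $(\lambda',x')=(\hat\lambda,x/\hat\kappa)$ in Case III. Let $\sigma=\lambda'/T$ and $\psi=(P_{\lambda-\lambda'}g)\varphi_{\lambda'}$. Then, for every $d>0$,*

$$\hat f(x)=\frac{(W_\sigma*\psi)(x')}{\varphi_{\lambda'}(x')}+O(m^{-d}).\tag{26}$$

**Proof.** By Theorem 2 or Lemma 7, $\hat\lambda\to\lambda$, and either $\hat\lambda-\lambda=O(\delta)$ or $\hat\lambda\le\lambda$. Thus $\gamma\sqrt N\le T\le m$, and by (6)

$$e^{-t^2/(2\hat\lambda)}|A(\iota t)|\le M\quad\text{for }|t|\le m.\tag{27}$$

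For $|t|\le T_1$ we have $t^2/\lambda\le N/3$. Lemma 3 and the Cauchy–Schwarz inequality give

$$|\tilde A(t)-A(\iota t)|\le Mn^{-1/3}e^{|t|}+\|A\|_\lambda\Big(\sum_{l>N}\frac{(N/3)^l}{l!}\Big)^{1/2}=O(e^{-\gamma N}),$$

since the terms of the sum are at most $(e/3)^l$. For $t\in\mathcal G$ with $T_1<|t|\le T$, (18) and the definition of $T_2$ give

$$|\tilde A(t)-A(\iota t)|\le m^3n^{-1/4}(1+|A(\iota t)|).$$

The sum (17) has $O(m^2)$ terms. By (27), replacing $\tilde A(t)$ by $A(\iota t)$ changes it by $O(m^{-d})$. In Cases I and II, replacing $(\hat\lambda,x/\hat\kappa)$ by $(\lambda',x')$ multiplies each bounded term by $1+O(m^2\delta)$, which again costs $O(m^{-d})$.

Since $A=P_{\lambda'}(P_{\lambda-\lambda'}g)$,

$$e^{-t^2/(2\lambda')}A(\iota t)=\int\psi(y)e^{\iota ty/\lambda'}dy.$$

Substituting this and applying the Poisson summation formula turns the modified sum into

$$\frac1{\varphi_{\lambda'}(x')}\sum_{l\in\mathbb Z}(W_\sigma*\psi)(x'+2\pi lm\lambda').$$

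By the Cauchy–Schwarz and Jensen inequalities, $\int(1+|y|)^{d+1}|\psi(y)|dy$ is bounded. Splitting the convolution integral at distance $|y|/2$ from the origin gives

$$|(W_\sigma*\psi)(y)|\le M\sigma^{-1}|y|^{-d-1},\qquad|y|\ge1 .$$

As $\sigma^{-1}=O(m)$, the terms with $l\ne0$ sum to $O(m^{-d})$. □

We say that $f$ has *smoothness $s>0$ at $x$ with constant $L$* if there is a polynomial $V$ of degree less than $s$, with coefficients bounded by $L$, such that

$$|f(x+t)-V(t)|\le L|t|^s\quad\text{for }|t|\le1/L.\tag{28}$$

**Theorem 3.** *Assume A1–A4, and let $\hat f_k$ be the estimate (17) in force at time $k$. The following hold almost surely.*

*(i) In Cases I and II, $\hat f_k(x)\to f(x)$ at every Lebesgue point of $f$. At a point with finite one-sided limits, $\hat f_k(x)\to(f(x^-)+f(x^+))/2$.*

*(ii) In Cases I and II, if $f$ has smoothness $s$ at $x$, then*

$$\hat f_k(x)-f(x)=O\Big(\Big(\frac{\log\log k}{\log k}\Big)^{s/2}\Big).$$

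*If A5 also holds, then $\hat f_k(x)-f(x)=O((\log k)^{-s/2})$.*

*(iii) In Case III, $\hat f_k(x)\to f(x)$ at every continuity point of $f$.*

**Proof.** Put $x_0=x/\kappa$.

(i) Here $\psi=g\varphi_\lambda$ is a fixed integrable function and $\sigma\to0$. The convolution of an integrable function with $W_\sigma$ converges to the function at its Lebesgue points. Since $W$ is even, it converges to the midpoint at a jump. Now apply (26).

(ii) The function $\psi$ satisfies (28) at $x_0$, with another constant and a polynomial $\tilde V$. By the moment properties of $W$,

$$(W_\sigma*\psi)(x_0)-\psi(x_0)=\int W_\sigma(t)\big(\psi(x_0+t)-\tilde V(t)\big)dt.$$

A fixed neighborhood of $t=0$ contributes $O(\sigma^s)$. Its complement contributes $O(\sigma^d)$ for every $d$, because $W$ is a Schwartz function and $\psi$ is integrable. So the error is $O(T^{-s})$. The bound $T\ge T_1\ge\gamma(m/\log m)^{1/2}$ gives the first rate.

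Under A5, the covariance calculation of Lemma 2 shows that $\langle e^{\iota tu_{k-1}}\rangle$ has variance $O(1/n)$, uniformly in $t$. Outside an event of probability $O(m^{-4})$, therefore,

$$|\langle e^{\iota tu_{k-1}}\rangle|\ge M^{-1}e^{-Mt^2}-m^3n^{-1/2}\quad\text{for all }t\in\mathcal G.$$

The right side exceeds $n^{-1/4}$ for $|t|\le\gamma\sqrt m$. By the Borel–Cantelli lemma, $T_2\ge\gamma\sqrt m$ eventually, which gives the second rate.

(iii) By Lemma 7 and Theorem 1(ii), $\lambda'\le\lambda$, $\lambda'\to\lambda$ and $x'\to x_0$. Since $g$ is continuous at $x_0$ and $\int g^2\varphi_\lambda<\infty$, we have $P_ag(y)\to g(x_0)$ as $(a,y)\to(0,x_0)$.

Given $\epsilon>0$, there is thus a fixed neighborhood of $x_0$ on which $|\psi-g(x_0)\varphi_\lambda(x_0)|<\epsilon$ for all large $m$. Outside it, $W_\sigma(x'-\cdot)$ tends to zero uniformly and in $L^1$, while $\int|\psi|$ stays bounded. Hence $(W_\sigma*\psi)(x')\to g(x_0)\varphi_\lambda(x_0)$, and (26) completes the proof. □

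The rate $(\log k)^{-s/2}$ is the one found by Fan and Truong (1993) for static regression with known Gaussian measurement error. Their lower bound does not cover (1), where neighboring outputs carry information about $v_k$. The next theorem supplies one.

**Theorem 4.** *Assume A1 and A2 with white input. Suppose that $H$ is not all-pass and has no zero on the unit circle. Let the noises be independent of each other and of the input, with $\eta_k$ i.i.d. $\mathcal N(0,\sigma_\eta^2)$, $\sigma_\eta>0$, and $\varepsilon_k$ i.i.d. with density proportional to $(\sin(y/6)/y)^6$.*

*Fix $x$, $s>0$ and a polynomial $f_0$ of degree two. Let $\mathcal F$ be the set of $f$ satisfying (28) and $E(f-f_0)^2(v_k)\le\varrho$, where $L$ is sufficiently large and $\varrho>0$ sufficiently small. Then there are $M_1,M_2>0$ such that the Case II estimate satisfies*

$$\lim_{k\to\infty}\sup_{f\in\mathcal F}P\big(|\hat f_k(x)-f(x)|>M_2(\log k)^{-s/2}\big)=0,\tag{29}$$

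*while*

$$\liminf_{k\to\infty}\ \inf_{\tilde f_k}\ \sup_{f\in\mathcal F}P\big(|\tilde f_k-f(x)|\ge M_1(\log k)^{-s/2}\big)\ge\tfrac12 .\tag{30}$$

*The infimum is over all estimators based on $(u_l,y_l)_{1\le l\le k}$, which may use $H$, $\vartheta$ and both noise laws.*

**Proof.** *Upper bound.* The proof of Theorem 3(ii) is deterministic on $\mathcal E_m\cap\{T_2\ge\gamma\sqrt m\}$. This event has probability tending to one uniformly on $\mathcal F$, by Lemma 2 and because the bound on $T_2$ involves only the observed input.

The constants and the starting index depend on $f$ only through $L$, an upper bound on $Ef(v_k)^2$, a lower bound on $|A^{(l_0)}(0)|$ in Lemma 4, and Lemma 6(i) for the finitely many $j$ used in Theorem 2. By (6) and Lemma 6(i), these are uniform when $\varrho$ is small. This proves (29).

*Lower bound.* For $\Lambda\ge1$ let

$$f_\pm(y)=f_0(y)\pm\Lambda^{-s}\cos\Lambda(y-x).$$

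The cosine differs from its Taylor polynomial of degree $\lceil s\rceil-1$ by at most $2|t|^s$. So $f_\pm\in\mathcal F$ for all large $\Lambda$.

Given the whole observed input sequence, $(v_1,\dots,v_k)$ is Gaussian. Its covariance matrix is Toeplitz with symbol $|H|^2\vartheta^2\sigma_\eta^2/(\vartheta^2+\sigma_\eta^2)$, which is bounded below by some $a>0$. We may therefore write $v_l=\mu_l+\zeta_l$, where the $\zeta_l$ are i.i.d. $\mathcal N(0,a)$ and independent of $(u,\mu)$. Each $\mu_l$ is centered Gaussian with variance at most $Ev_l^2$.

Revealing $\mu$ can only increase the total variation distance between the two models. Given $(u,\mu)$, the outputs are independent, with densities $p_\pm(\cdot\mid\mu_l)$.

The characteristic function of $\varepsilon_l$ vanishes outside $[-1,1]$. For $|t|\le1$, expanding the sine in its power series gives

$$e^{\iota tf_+(y)}-e^{\iota tf_-(y)}=2\iota e^{\iota tf_0(y)}\sin\big(t\Lambda^{-s}\cos\Lambda(y-x)\big)=e^{\iota tf_0(y)}\sum_{j\text{ odd}}\theta_je^{\iota j\Lambda y},$$

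with $\sum_j|\theta_j|\le2\sinh1$. Let $\alpha$ be the leading coefficient of $f_0$. For a fixed real $\mu$, a Gaussian integral gives

$$\big|Ee^{\iota tf_0(\mu+\zeta_l)+\iota j\Lambda\zeta_l}\big|\le\exp\Big(-\frac{a\,(tf_0'(\mu)+j\Lambda)^2}{2(1+4a^2\alpha^2)}\Big).$$

If $|f_0'(\mu)|\le\Lambda/2$, this is at most $e^{-\gamma\Lambda^2}$ for every odd $j$. Fourier inversion then gives $\sup_y|p_+(y\mid\mu)-p_-(y\mid\mu)|\le Me^{-\gamma\Lambda^2}$.

Both densities have first absolute moment at most $M(1+\mu^2)$. Splitting the integral at $|y|=e^{\gamma\Lambda^2/2}$ gives

$$\int|p_+(y\mid\mu)-p_-(y\mid\mu)|\,dy\le M(1+\mu^2)e^{-\gamma\Lambda^2/2}.$$

The event $|f_0'(\mu_l)|>\Lambda/2$ has probability at most $Me^{-\gamma\Lambda^2}$. Summing over $l$, and decreasing $\gamma$ if necessary, the total variation distance between the two laws of the data is at most $Mke^{-\gamma\Lambda^2}$.

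Take $\Lambda^2=2\gamma^{-1}\log k$, so that this distance tends to zero. Since $f_+(x)-f_-(x)=2\Lambda^{-s}$, the two events $|\tilde f_k-f_\pm(x)|<\Lambda^{-s}$ are disjoint. Their probabilities under the respective models sum to at most $1+o(1)$. This proves (30). □

## 6. Example

Consider the system simulated by Mu and Chen (2013):

$$H(z)=\frac{z-0.3z^2+1.2z^3}{1+0.2z+0.6z^2},\qquad f(x)=x^2-0.5x-1,$$

with white Gaussian input and Gaussian ARMA noises. Since $|H(1)|=19/18$ and $|H(-1)|=25/14$, the system is not all-pass. It falls under Case II, so Theorems 1–3 apply without the value of $\vartheta^2$.

For a quadratic $f$ one can see directly why the data determine $\vartheta^2$. If $\alpha$ is the leading coefficient, the joint cumulants are

$$\varkappa_3=\operatorname{cum}(y_k,u_{k-1},u_{k-1})=2\alpha\vartheta^4,\qquad\varkappa_4=\operatorname{cum}(y_k,y_k,u_{k-1},u_{k-1})=8\alpha^2\vartheta^6\Gamma_0.$$

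Neither involves the noises, and $\vartheta^2=2\Gamma_0\varkappa_3^2/\varkappa_4$. Lemma 6 takes the place of this formula when the form of $f$ is unknown.

Now keep $H$ and the output noise, and take $f(x)=x^3-3\vartheta^2\Gamma_0x$. Let $\eta_k$ be $\sin k$ plus i.i.d. Cauchy noise. The first and second Hermite coefficients of $f$ vanish, and the input noise is nonstationary and has no mean. With $\vartheta^2$ unknown, each of H3–H6 of Mu and Chen (2013) fails. Nevertheless A1–A4 and Case II hold. The coefficients are estimated at rate $o(k^{-\nu})$ for every $\nu<1/2$, and the errors for $\vartheta^2$ and $f(x)$ decay faster than every negative power of $\log k$.

## 7. Conclusion

Under A1–A4, the nonlinearity of an EIV Wiener system can be estimated recursively without a model of the input noise. For white Gaussian input, the variance need not be known if $f$ is not affine and the linear part is not all-pass. In the setting of Theorem 4, this lack of knowledge does not affect the minimax rate. For nonaffine $f$ satisfying (3), the whole input spectrum may be unknown.

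The price is a number of running averages that grows polylogarithmically with time, and estimates that are refreshed once per block. The results are asymptotic. The tuning constants were chosen for the proofs, and finite-sample performance has not been studied. It remains open to obtain rates in Case III, to decide whether the factor $\log\log k$ is needed without A5, and to treat non-Gaussian inputs.
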